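# The homotopy type of box coverings in ROM-based multiobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-oriented methods for multiobjective optimization represent the Pareto critical set by boxes, from which one would like to read off its components and holes. When a reduced-order model (ROM) supplies the gradients, the boxes cover a superset that depends on a tolerance $\epsilon$. In this article, we study when they have the correct topology. We consider $n\ge2$ variables in a compact box, $k\ge2$ objectives, and surrogates that are uniformly bounded in $C^3$.

If $n\ge 2k-3$, the usual covering of a generic problem has the correct homotopy type for all small box sizes and gradient errors. If $n\le 2k-4$, it is wrong on an open set of problems at every small box size, even with exact gradients. The defect is removed by keeping only the boxes inside the superset. For every real analytic problem and all small $\epsilon$, the interior of their union is homotopy equivalent to the exact Pareto critical set, provided that the gradient error and the box size are at most $\epsilon^2$. This includes coercive, affinely parametrized elliptic tracking problems with reduced basis models. For generic problems, errors and box sizes of order $\epsilon$ suffice, and the result can be certified a posteriori.

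Our main tool also shows that the grid boxes meeting a compact set of reach $\rho$ in $\mathbb R^n$ reproduce its homotopy type if their side length is at most $\rho/(8n^{3/2})$. The exponent $3/2$ is optimal.

## 1 Introduction

The solution of a *multiobjective optimization problem* (MOP) is a set of compromises, and its shape matters to a decision maker. For instance, two designs in different connected components cannot be transformed into each other through optimal designs. The first-order conditions define the *Pareto critical set*, whose local and hierarchical structure is studied in [10, 11, 14, 19]. Subdivision [8] and set-oriented continuation [18] approximate this set by the boxes of a grid that meet it.

For MOPs constrained by partial differential equations (PDEs), the gradients are often taken from a reduced basis (RB) model [4, 5]. Gradient errors turn the Pareto critical set into a thicker superset [16]. Banholzer, Gebken, Dellnitz, Peitz and Volkwein [4] identified the tightest such superset $P_2^r$ and proposed two algorithms, one covering $P_2^r$ (Strategy 1) and one covering its boundary (Strategy 2). They name access to topological properties as a reason for using boxes, and they assess error bounds by whether the components of the exact set remain visible. However, a small distance between two sets does not imply that they have the same topology. This leaves open whether the computed boxes ever do.

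Related questions have been studied in geometry. Unions of sufficiently overlapping balls recover the homotopy type of a set of positive reach [1, 15], and so do unions of convex bodies that are large compared with the sampling distance [2]. For the non-overlapping cells of a grid, there are theorems for smooth shapes in the plane [12, 17] and, after a repair step, in three dimensions [21]. In arbitrary dimension, the components of a smooth solid and their nesting are preserved [20]. We know of no such theorem for the full homotopy type in arbitrary dimension. Moreover, Pareto critical sets need not have positive reach, even generically.

In this article, we first prove that box coverings of sets of positive reach have the correct homotopy type, under a bound on the box size whose dependence on the dimension is sharp (Section 2.2). We then show for $n,k\ge2$ that fine coverings of Pareto critical sets are generically correct exactly when $n\ge2k-3$ (Section 2.3). Our main results concern the boxes that belong to Strategy 1 but not to Strategy 2 (Section 2.4). For any $n$ and $k$, these boxes yield the exact homotopy type if the problem is regular or real analytic, the surrogates are bounded in $C^3$, and the tolerance, the gradient error and the box size are suitably small. Thus the thickening introduced in [4] to absorb errors also repairs a defect of the exact method. Section 3 applies the results to elliptic PDEs.

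## 2 Box coverings for MOPs with inexact objective gradients

In this section, we first compare the Pareto critical set with its superset. Afterwards, we study the effect of replacing a set by boxes and apply the result to two kinds of coverings.

### 2.1 Multiobjective optimization

Let $U\subset\mathbb R^n$ be a compact axis-parallel box with nonempty interior. Let $J=(J_1,\dots,J_k)$, $k\ge2$, be of class $C^2$ near $U$, and let $\Delta_k$ be the standard simplex in $\mathbb R^k$. All norms are Euclidean or the induced operator norms. We set

$$\Phi(u,\alpha)=DJ(u)^\top\alpha,\qquad G=\|\Phi\|^2,\qquad g(u)=\min_{\alpha\in\Delta_k}G(u,\alpha),\qquad \omega=\sqrt g .$$

Sublevel sets are always taken in $U$. The *Pareto critical set* is $P_c=\{\omega=0\}$. As in the numerical part of [4], the bounds of $U$ only delimit the region of interest and carry no multipliers. The set $P_c$ may meet $\partial U$.

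A superscript $r$ denotes the same objects for a surrogate $J^r$. We consider error bounds

$$\|\nabla J_i-\nabla J_i^r\|\le\epsilon,\qquad \|\nabla^2J_i-\nabla^2J_i^r\|\le\delta\qquad\text{on }U,\quad i=1,\dots,k. \tag{1}$$

Then $|\omega-\omega^r|\le\epsilon$, so $P_c$ is contained in

$$P_2^r=\{\omega^r\le\epsilon\}.$$

In [4], each objective has its own bound $\epsilon_i$, and $u\in P_2^r$ means that $\|\Phi^r(u,\alpha)\|\le\sum_i\alpha_i\epsilon_i$ for some $\alpha\in\Delta_k$. If $\epsilon_i=w_i\epsilon$ with fixed $w_i>0$, dividing the objectives by $w_i$ reduces this to our setting and changes neither set.

We call $J^r$ *$L$-bounded*, for $L>0$, if it is $C^3$ and the derivatives of orders one to three of each $J_i^r$ have norm at most $L$ on $U$. If $J$ and $J^r$ are both $L$-bounded and $\sqrt\epsilon$ is at most half the shortest side of $U$, then the first bound in (1) implies the second with

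$$\delta=\sqrt n\,(2+L)\sqrt\epsilon . \tag{2}$$

This follows by taking one-sided difference quotients of $\nabla J_i-\nabla J_i^r$ with step $\sqrt\epsilon$.

The minimizers of $G(u,\cdot)$ form a compact convex set $\Lambda(u)$ on which $\Phi(u,\cdot)$ is constant. Hence $\nabla_uG=2\sum_i\alpha_i\nabla^2J_i\,\Phi$ is affine on $\Lambda(u)$, and

$$\partial g(u):=\{\nabla_uG(u,\alpha):\alpha\in\Lambda(u)\}$$

is compact and convex. The map $\partial g$ is bounded and has a closed graph. By Danskin's theorem,

$$g'(u;v)=\min_{\xi\in\partial g(u)}\xi^\top v. \tag{3}$$

If $J^r$ is $L$-bounded, then $\omega^r$ is $L$-Lipschitz and $\|\nabla_u^2G^r\|\le M:=4L^2$. Consequently, $g^r-\frac M2\|\cdot\|^2$ is concave and

$$g^r(u')\le g^r(u)+\xi^\top(u'-u)+\tfrac M2\|u'-u\|^2\qquad\text{for }u,u'\in U,\ \xi\in\partial g^r(u). \tag{4}$$

For $\tau\ge0$, let $I_\tau(u)$ be the set of indices $j$ for which $u_j$ has distance greater than $\tau$ from both of its bounds. For $z=(u,\alpha)$, let $\Pi_\tau(z)$ be the orthogonal projection onto

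$$T_\tau(z)=\Big\{(v,\beta):\ v_j=0\text{ for }j\notin I_\tau(u),\quad \sum_i\beta_i=0,\quad \beta_i=0\text{ if }\alpha_i=0\Big\}.$$

In particular, $T_0(z)$ is the tangent space of the open face of $U\times\Delta_k$ containing $z$. If $\alpha\in\Lambda(u)$, the derivative of $G$ vanishes in all directions $(0,\beta)\in T_\tau(z)$. Writing $\xi_I$ for the components of $\xi$ in $I$, we obtain

$$\|\xi_{I_\tau(u)}\|=\|\Pi_\tau(z)\nabla G(z)\|\qquad\text{for }\alpha\in\Lambda(u),\ \xi=\nabla_uG(z). \tag{5}$$

The next definition imposes Hillermeier's rank condition [11] on every face.

**Definition 2.1.**

(a) $J$ is *regular* if $D\Phi(z)T_0(z)=\mathbb R^n$ at every zero $z\in U\times\Delta_k$ of $\Phi$.

(b) For $\sigma,\tau>0$, $J$ is *$(\sigma,\tau)$-regular* if $\|\Pi_\tau(z)D\Phi(z)^\top w\|\ge\sigma\|w\|$ for all $w\in\mathbb R^n$ and all $z\in U\times\Delta_k$ with $\|\Phi(z)\|\le\tau$.

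**Lemma 2.2.**

(a) *A regular $J$ is $(\sigma,\tau)$-regular for some $\sigma,\tau>0$.*

(b) *Let (1) hold with $\delta+\sqrt k\,\epsilon<\sigma$ and $\epsilon<\tau$. If one of $J,J^r$ is $(\sigma,\tau)$-regular, the other is $(\sigma-\delta-\sqrt k\,\epsilon,\ \tau-\epsilon)$-regular.*

(c) *If $J$ is $(\sigma,\tau)$-regular and $\omega(u)\le\tau$, then $\|\xi_{I_\tau(u)}\|\ge2\sigma\omega(u)$ for all $\xi\in\partial g(u)$.*

(d) *Let $J$ be $C^\infty$. For almost every $Z\in\mathbb R^{k\times n}$, the map $u\mapsto J(u)+Zu$ is regular. If $n\ge2k-3$, then for almost every $Z$ its Jacobian has rank $k-1$ at all Pareto critical points.*

*Proof.* (a) Otherwise there are points $z_l\to z$ and unit vectors $w_l\to w$ that violate the definition for $\sigma=\tau=\tau_l\to0$. Then $\Phi(z)=0$, and $T_0(z)\subseteq T_{\tau_l}(z_l)$ for large $l$. Thus $w$ is orthogonal to $D\Phi(z)T_0(z)$, a contradiction.

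(b) We have $\|\Phi-\Phi^r\|\le\epsilon$, $\|D\Phi-D\Phi^r\|\le\delta+\sqrt k\,\epsilon$ and $T_\tau\subseteq T_{\tau-\epsilon}$.

(c) Insert $\nabla G=2D\Phi^\top\Phi$ into (5).

(d) The maps $\Phi(u,\alpha)+Z^\top\alpha$ and $DJ(u)+Z$ are submersions in $Z$. Applying the parametric transversality theorem to the first map on each open face gives regularity. For $n\ge 2k-3$, the matrices of rank at most $k-2$ form finitely many manifolds of codimension at least $2(n-k+2)>n$. The second map therefore avoids them for almost every $Z$. At a Pareto critical point, the rank cannot be $k$. □

From now on, *equivalence* means homotopy equivalence. We repeatedly use a standard fact from topological inference (cf. [7]).

**Lemma 2.3.** *Let $X_0\subseteq X_1\subseteq X_2\subseteq X_3$. If $X_0\subseteq X_2$ and $X_1\subseteq X_3$ are equivalences, then all the inclusions are equivalences.*

*Proof.* The inclusion $X_1\subseteq X_2$ has a left and a right homotopy inverse, so it is an equivalence. The others follow by composition. □

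The next lemma adapts the retraction argument of Łojasiewicz [13] to the nonsmooth function $g$.

**Lemma 2.4.** *Let $0\le a<b$, $c>0$ and $\theta\in[0,1)$. Assume that*

$$\|\xi_{I_0(u)}\|\ge c\,g(u)^\theta\qquad\text{whenever }a<g(u)\le b,\ \xi\in\partial g(u). \tag{6}$$

*Then $\{g\le a\}$ is a strong deformation retract of $\{g\le s\}$ and of $\{g<s\}$ for every $s\in(a,b]$. The retraction moves a point $u$ with $g(u)>a$ by at most*

$$\frac{2\,(g(u)^{1-\theta}-a^{1-\theta})}{c(1-\theta)}. \tag{7}$$

*Proof.* Let $a<g(u)\le b$. Project $\partial g(u)$ onto the coordinates in $I_0(u)$, let $\xi^*$ be the element of least norm in the image, and put $v_u=-\xi^*/\|\xi^*\|$. Then $\xi^\top v_u\le-c\,g(u)^\theta$ for all $\xi\in\partial g(u)$. At nearby points the same inequality holds with $c/2$, since $\partial g$ has a closed graph. The vector $v_u$ is also tangent to the faces containing these points.

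A partition of unity gives a locally Lipschitz vector field $V$ near $\{a<g\le b\}$ that is tangent to all faces of $U$ and satisfies $\|V\|\le1$ and $g'(u;V(u))\le-\frac c2g(u)^\theta$. Its trajectories stay in $U$, and $g^{1-\theta}$ decreases along them at rate at least $c(1-\theta)/2$. Hence each trajectory converges to a point of $\{g=a\}$, and both its duration and its length are bounded by (7).

We stop each trajectory at its limit and keep $\{g\le a\}$ fixed. The resulting semiflow is continuous, because the bound (7) on the remaining length tends to zero uniformly as $g\to a$. It is the required deformation. □

**Lemma 2.5.** *Let $\epsilon>0$ and $|\omega-\omega^r|\le\epsilon$. Assume that an inequality of the form (6) holds for $g$ on $(0,4\epsilon^2]$ and for $g^r$ on $(\epsilon^2/4,9\epsilon^2]$. Then $P_c\subseteq P_2^r$ is an equivalence.*

*Proof.* Apply Lemmas 2.3 and 2.4 to $P_c\subseteq P_2^r\subseteq\{\omega\le2\epsilon\}\subseteq\{\omega^r\le3\epsilon\}$. □

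A similar statement for relaxations of semialgebraic sets can be found in [6]. The main difficulty lies in the passage to boxes.

### 2.2 The topology of box coverings

Let $U$ be divided into a grid of closed cubes of side length $h$, called *boxes*. We only consider values of $h$ for which this is possible. Let $\mathcal B$ be the set of all boxes, and let $|\mathcal K|$ be the union of a collection $\mathcal K\subseteq\mathcal B$. For a continuous function $f:U\to\mathbb R$, we put

$$\mathcal B_s=\{B\in\mathcal B:\max_Bf\ge s\}.$$

The following lemma is our main tool. Its proof adds boxes one at a time, in an order that never changes the topology. Geometric orderings of this kind are used for Čech complexes in [3].

**Lemma 2.6.** *Let $M,\gamma>0$ and $a\le t-\gamma$. Assume that for every $y\in U$ with $a\le f(y)<t$, there is a nonempty compact convex set $\partial f(y)\subset\mathbb R^n$ with the following properties:*

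1. *$f'(y;v)=\min_{\xi\in\partial f(y)}\xi^\top v$ for all $v\in U-y$.*
2. *$f(u)\le f(y)+\xi^\top(u-y)+\frac M2\|u-y\|^2$ for all $u\in U$ and $\xi\in\partial f(y)$.*
3. *For every $\xi\in\partial f(y)$, there is an index $j$ such that $h|\xi_j|\ge\gamma+3nMh^2$ and $y+s\operatorname{sign}(\xi_j)e_j\in U$ for small $s>0$.*

*Let $\mathcal B_t\subseteq\mathcal K\subseteq\mathcal B_{t-\gamma}$. Then $|\mathcal K|\subseteq|\mathcal B_a|$ is an equivalence. If $j$ can always be chosen in $I_{2h}(y)$, then $U\setminus|\mathcal B_a|\subseteq U\setminus|\mathcal K|$ is an equivalence as well.*

*Proof. Step 1: The order.* For a box $B$, let

$$B^\eta=\{u\in U:\operatorname{dist}(u,B)\le\eta\},\qquad m(B)=\max_{B^\eta}f.$$

Fix $\eta\in(0,h/5]$ so small that $m(B)<t$ for all $B\notin\mathcal B_t$ and $m(B)<a$ for all $B\notin\mathcal B_a$. Starting with $\mathcal K$, we add the boxes of $\mathcal B_a\setminus\mathcal K$ in order of nonincreasing $m$.

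Let $B$ be the next box, and let $K$ be the union of the boxes already present. Then $a\le m(B)<t$. Every box with $m>m(B)$ is present, and every present box has $m\ge m(B)-\gamma$.

*Step 2: A normal vector.* Let $y$ maximize $f$ on $B^\eta$. By property 1 and the minimax theorem, some $\xi\in\partial f(y)$ satisfies $\xi^\top(u-y)\le0$ for all $u\in B^\eta$.

The set $B^\eta$ is the intersection of $U$ with the $\eta$-neighborhood of $B$. These convex sets have common interior points, so their normal cones add. Thus $\xi=\zeta+\mu$, where $\zeta$ is an outer normal of the neighborhood and $\mu$ is an outer normal of $U$ at $y$. If $\zeta\neq0$, then it is a positive multiple of $y-x$, where $x$ is the point of $B$ nearest to $y$, and $\|y-x\|=\eta$.

If $\zeta_i\ne0$, then $y_i$ lies strictly between two grid values, so $\mu_i=0$. Let $j$ be the index from property 3. The equality $\zeta_j=0$ is impossible, since $\xi_je_j=\mu_je_j$ would then point out of $U$. Hence $\zeta_j=\xi_j$. After a reflection, we may assume that $\xi_j>0$.

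*Step 3: Neighbors that are present.* If $\zeta_i\ne0$, we claim that

$$B_i:=B+h\operatorname{sign}(\zeta_i)e_i$$

is present. Its $i$-th interval contains $y_i$ in the interior. Therefore $B_i\subseteq U$ and $\operatorname{dist}(y,B_i)<\eta$, so $B_i^\eta$ contains a neighborhood of $y$ in $U$.

The point $y$ is not a local maximizer of $f$ on $U$. Otherwise, the minimax argument would give an element of $\partial f(y)$ that is an outer normal of $U$, contrary to property 3. It follows that $m(B_i)>m(B)$, which proves the claim.

*Step 4: Neighbors that are absent.* Let $B'=B+hw\in\mathcal B$ with $w\in\{-1,0,1\}^n$. Suppose that $w_j=-1$ and $w_i\zeta_i\le0$ for all $i$. For $u\in (B')^\eta$, the point $u-hw$ lies in the $\eta$-neighborhood of $B$. Hence

$$\xi^\top(u-y)=\zeta^\top(u-hw-y)+h\zeta^\top w+\mu^\top(u-y)\le-h\xi_j.$$

Moreover, $\|u-y\|\le2\sqrt n\,h+2\eta\le2.4\sqrt n\,h$. Properties 2 and 3 give

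$$f(u)\le m(B)-h\xi_j+2.88\,nMh^2<m(B)-\gamma.$$

Thus $B'$ is not present.

*Step 5: Adding the box.* Write $B=[0,h]\times F$, where the first factor is the $j$-th coordinate. Step 3 with $i=j$ shows that $\{h\}\times F\subseteq K$. Consider the face in which a present neighbor $B+hw$ meets $B$.

- If $w_j=1$, this face lies in $\{h\}\times F$.
- If $w_j=0$, it has the form $[0,h]\times F'$.
- If $w_j=-1$, Step 4 gives an index $i\ne j$ with $w_i\zeta_i>0$. The face then lies in $B\cap B_i$, which has the form $[0,h]\times F'$ and belongs to $K$ by Step 3.

Consequently,

$$B\cap K=(\{h\}\times F)\cup([0,h]\times E) \tag{8}$$

for a union $E$ of faces of $F$. This is a contractible subcomplex of $B$ and hence a strong deformation retract of $B$. So $K\subseteq K\cup B$ is an equivalence, and the first assertion follows by induction.

*Step 6: The complements.* Let $j\in I_{2h}(y)$, and let $U_-$ be the facet of $U$ on which the $j$-th coordinate is minimal. Then $B\cap U_-=\emptyset$. Consider the flow of

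$$\dot u=-\operatorname{dist}(u,K\cup U_-)\,e_j.$$

The set $U\setminus K$ is forward invariant. So is $U\setminus(K\cup B)$, because a trajectory could enter $B$ only through $\{h\}\times F\subseteq K$. By (8), the segment from a point of $B\setminus K$ to $\{0\}\times F$ in direction $-e_j$ avoids $K$. Every such point therefore leaves $B$ in finite time.

Since $U\setminus(K\cup B)$ is relatively open and forward invariant, every compact subset of $U\setminus K$ is carried into it in finite time. The inclusion of these sets is thus a weak homotopy equivalence. Open subsets of $U$ have the homotopy type of CW complexes, so it is an equivalence by Whitehead's theorem. Induction completes the proof. □

The *reach* of a compact set $A$ is the supremum of all $\rho$ such that every point at distance less than $\rho$ from $A$ has a unique nearest point in $A$. We use two results of Federer [9, Theorems 4.8 and 4.18], where $0<\rho<\infty$.

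- Let $\operatorname{reach}A\ge\rho$ and $d=\operatorname{dist}(\cdot,A)$. The nearest point $p(y)$ is continuous on $\{d<\rho\}$. For $0<d(y)<\rho$, we have $\nabla d(y)=(y-p(y))/d(y)$, and the open ball of radius $\rho$ about $p(y)+\rho\nabla d(y)$ misses $A$.
- With $\operatorname{Tan}$ denoting the tangent cone, $\operatorname{reach}A\ge\rho$ holds if and only if

$$\operatorname{dist}\big(u'-u,\operatorname{Tan}(A,u)\big)\le\frac{\|u'-u\|^2}{2\rho}\qquad\text{for all }u,u'\in A. \tag{9}$$

**Theorem 2.7.** *Let $A\subseteq U$ be nonempty and compact with $\operatorname{reach}A\ge8n^{3/2}h$. Let $\mathcal K\subseteq\mathcal B$ contain all boxes that meet $A$, and only boxes at distance at most $h/(2\sqrt n)$ from $A$. Then $A\subseteq|\mathcal K|$ is an equivalence.*

*Proof.* Put $\rho=8n^{3/2}h$, $\gamma=h/(2\sqrt n)$ and $s=\sqrt n\,h+\gamma$. We apply Lemma 2.6 with

$$f=-d,\qquad t=0,\qquad a=-s,\qquad M=1/(6n^{3/2}h).$$

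For $0<d(y)\le s$, let $\partial f(y)=\{\xi\}$ with $\xi=-\nabla d(y)$. Property 1 is clear.

Let $R=\rho-d(y)\ge1/M$ and $o=y-R\xi$. The open ball of radius $\rho$ about $o$ misses $A$, so

$$f(u)\le\|u-o\|-\rho\le\frac{R^2+\|u-o\|^2}{2R}-\rho=f(y)+\xi^\top(u-y)+\frac{\|u-y\|^2}{2R}.$$

This gives property 2. The unit vector $\xi$ points from $y$ to a point of $U$, and some component satisfies $h|\xi_j|\ge h/\sqrt n=\gamma+3nMh^2$. This gives property 3.

Hence $|\mathcal K|\subseteq|\mathcal B_{-s}|$ is an equivalence. So is $A\subseteq\{u\in U:d(u)\le s\}$, by the straight-line homotopy to the nearest point. Now apply Lemma 2.3 to

$$A\subseteq|\mathcal K|\subseteq\{u\in U:d(u)\le s\}\subseteq|\mathcal B_{-s}|.\qquad\square$$

One might expect that it suffices for the diameter $\sqrt n\,h$ of a box to be small compared with the reach. The following example shows that the factor $n^{3/2}$ is necessary.

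**Example 2.8.** For every $n\ge8$, there is a contractible compact set $A\subset\mathbb R^n$ with $\operatorname{reach}A\ge n^{3/2}/1600$ such that the union of the unit boxes meeting $A$ is not contractible.

Let $m\ge4$ be the power of two with $2m\le n<4m$. Let $H$ be an $m\times m$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=mI$. Write $\mathbf 1=(1,\dots,1)^\top$. On the convex set

$$D=\{w\in\mathbb R^m:\mathbf 1^\top w=0,\ \|w\|_1\le4\},$$

define

$$x(w)=w+\frac{\|w\|^2-1}{m}\mathbf 1,\qquad \psi(w)=\Big(x(w),\ \tfrac12\mathbf 1+\tfrac1{10}Hw,\ \tfrac12,\dots,\tfrac12\Big)\in\mathbb R^n.$$

We have $\|\psi(w')-\psi(w)\|\ge\sqrt m\,\|w'-w\|/10$, so $A=\psi(D)$ is homeomorphic to $D$. Furthermore,

$$\|\psi(w')-\psi(w)-\psi'(w)(w'-w)\|=\frac{\|w'-w\|^2}{\sqrt m}\le\frac{100}{m^{3/2}}\|\psi(w')-\psi(w)\|^2.$$

By (9), $\operatorname{reach}A\ge m^{3/2}/200\ge n^{3/2}/1600$.

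The last $n-m$ coordinates of $\psi$ lie in $(0,1)$. The covering of $A$ is therefore $K'\times[0,1]^{n-m}$, where $K'$ is the covering of $x(D)$. Points of $x(D)$ satisfy $\mathbf 1^\top x=\|w\|^2-1<\|x\|^2$, so $x(D)$ misses $[0,1]^m$.

The polynomial $(1-1/m)t^2-t-1$ has one root in $(-1,0)$ and one in $(1,2]$. For either root and any $j$, the vector $w=t(e_j-\mathbf 1/m)$ lies in $D$ and satisfies $x(w)=te_j$. Hence $K'$ contains all boxes $[0,1]^m\pm e_j$. It thus contains the boundary of $[0,1]^m$ but not its center, and so it retracts onto an $(m-1)$-sphere. ◊

### 2.3 Outer coverings

The *outer covering* of a set is the union of the boxes that meet it. Exact continuation aims at the outer covering of $P_c$, and Strategy 1 of [4] aims at that of $P_2^r$. The following theorem shows when these are generically correct. The range $n\ge2k-3$ is the one in which the rank assumption of Smale [19] is generic.

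**Theorem 2.9.**

(a) *Let $J$ be $L$-bounded and regular, with $\operatorname{rk}DJ=k-1$ on $P_c$. Then there is $\epsilon_0>0$ with the following property. If $0\le\epsilon\le\epsilon_0$, $h\le\epsilon_0$, and $J^r$ is $L$-bounded with gradient errors at most $\epsilon$, then the inclusion of $P_c$ into the outer covering of $P_2^r$ is an equivalence. For $n\ge2k-3$, the regularity and rank assumptions hold for almost every linear perturbation of any smooth problem.*

(b) *Let $2\le n\le2k-4$. There is a nonempty $C^2$-open set of regular problems such that, for each of them and all sufficiently small $h$, the outer covering of $P_c$ has a larger first Betti number than $P_c$. If $k>n$, the same holds for the outer covering of $P_2^r$ with $J^r=J$, for all sufficiently small $\epsilon$ and $h$, whatever their ratio.*

*Proof.* For (b), see Appendix A. The last sentence of (a) is Lemma 2.2(d). In the rest of the proof, constants depend only on $J$, $U$ and $L$.

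By (2) and Lemma 2.2, there are $\sigma,\tau>0$ such that, for small $\epsilon_0$, both $J$ and $J^r$ are $(\sigma,\tau)$-regular and $3\epsilon\le\tau$. Lemma 2.5 shows that $P_c\subseteq A:=P_2^r$ is an equivalence; for $\epsilon=0$, the two sets coincide. We may assume that $A\ne\emptyset$. By Theorem 2.7, it remains to bound the reach of $A$ from below, uniformly in $J^r$ and $\epsilon$.

On $P_c$, the kernel of $DJ^\top$ is spanned by a vector in $\Delta_k$. Since $A\subseteq\{\omega\le2\epsilon_0\}$, compactness gives $c>0$ such that, for small $\epsilon_0$,

$$\|DJ^r(u)^\top\beta\|\ge c\|\beta\|\qquad\text{whenever }u\in A,\ \textstyle\sum_i\beta_i=0.$$

Let $u,u'\in A$, with minimizers $\alpha\in\Lambda^r(u)$ and $\alpha'\in\Lambda^r(u')$. Strong convexity and the two optimality conditions give

$$2c^2\|\alpha'-\alpha\|^2\le\big(\nabla_\alpha G^r(u,\alpha')-\nabla_\alpha G^r(u',\alpha')\big)^\top(\alpha'-\alpha).$$

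Hence $\|\alpha'-\alpha\|\le C\|u'-u\|$.

Let $(u_\lambda,\alpha_\lambda)=(1-\lambda)(u,\alpha)+\lambda(u',\alpha')$ for $\lambda\in[0,1]$. The second derivatives of $\Phi^r$ are uniformly bounded, so

$$\omega^r(u_\lambda)\le\|\Phi^r(u_\lambda,\alpha_\lambda)\|\le\epsilon+C'\lambda\|u'-u\|^2.$$

For small $\lambda$, Lemma 2.2(c) and (7) with $\theta=1/2$ and $a=\epsilon^2$ yield

$$\operatorname{dist}(u_\lambda,A)\le\frac{2C'}{\sigma}\lambda\|u'-u\|^2.$$

Let $p_\lambda\in A$ be nearest to $u_\lambda$. Any accumulation point of $(p_\lambda-u)/\lambda$ as $\lambda\to0$ is a tangent vector of $A$ at $u$ within distance $2C'\|u'-u\|^2/\sigma$ of $u'-u$. By (9), $\operatorname{reach}A\ge\sigma/(4C')$. □

The main example in [4] has $n=2$ and $k=4$. In these dimensions, neither a finer grid nor a more accurate model guarantees a correct outer covering. This motivates a different selection of boxes.

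### 2.4 Inner coverings

Let $J^r$ be $L$-bounded, $M=4L^2$ and $\epsilon>0$.

**Definition 2.10.** Let $\mathcal I\subseteq\mathcal B$ contain every box with $\max_Bg^r<\epsilon^2-nMh^2$, and only boxes with $\max_Bg^r<\epsilon^2$. The interior of $|\mathcal I|$ relative to $U$,

$$W=U\setminus|\mathcal B\setminus\mathcal I|,$$

is called an *inner covering* of $P_2^r$.

**Remark 2.11.**

1. Strategy 2 of [4] aims at the boxes that meet $\{g^r=\epsilon^2\}$. Removing these from the boxes that meet $P_2^r$ leaves exactly the boxes with $\max_Bg^r<\epsilon^2$. Thus the two strategies together determine an inner covering.

2. An inner covering can also be obtained without nonconvex subproblems. If $o$ is the center of $B$, then
$$\hat g(u)=g^r(u)+\tfrac M2\big(nh^2/4-\|u-o\|^2\big)$$
is concave and satisfies $g^r\le\hat g\le g^r+nMh^2/8$ on $B$. The test $\max_B\hat g<\epsilon^2$ is therefore admissible, and it is a convex optimization problem. ■

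**Lemma 2.12.** *Let $|\omega-\omega^r|\le\epsilon$ and $4nMh^2\le\epsilon^2$. Assume that an inequality of the form (6) holds for $g$ on $(0,4\epsilon^2]$, and that*

$$\|\xi_{I_{2h}(u)}\|\ge4n^{3/2}Mh\qquad\text{whenever }\epsilon/2\le\omega^r(u)\le3\epsilon,\ \xi\in\partial g^r(u). \tag{10}$$

*Then, for every inner covering $W$, both inclusions in $P_c\subseteq P_2^r\supseteq W$ are equivalences.*

*Proof.* Condition (10) implies (6) for $g^r$ on $(\epsilon^2/4,9\epsilon^2]$ with $\theta=0$. Lemma 2.5 gives the first equivalence. By Lemma 2.4, all inclusions between the sets $\{\omega^r<s\}$ and $\{\omega^r\le s\}$ with $s\in(\epsilon/2,3\epsilon]$ are equivalences too.

Let $f=g^r$, $\gamma=nMh^2$, $a=\epsilon^2-\gamma\ge3\epsilon^2/4$ and $W_s=U\setminus|\mathcal B_s|$. By (3), (4) and (10), all assumptions of Lemma 2.6 hold for $t=\epsilon^2$ and for $t=4\epsilon^2$.

The choice $t=\epsilon^2$, $\mathcal K=\mathcal B\setminus\mathcal I$ shows that $W_a\subseteq W$ is an equivalence. The choice $t=4\epsilon^2$, $\mathcal K=\mathcal B_t$ shows the same for $W_a\subseteq W_{4\epsilon^2}$. Hence $W\subseteq W_{4\epsilon^2}$ is an equivalence.

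On a box, $\omega^r$ varies by at most $L\sqrt n\,h\le\epsilon/4$. Therefore

$$W\subseteq\{\omega^r<\epsilon\}\subseteq W_{4\epsilon^2}\subseteq\{\omega^r<2\epsilon\}.$$

By Lemma 2.3, the first inclusion is an equivalence. Composing it with $\{\omega^r<\epsilon\}\subseteq P_2^r$ proves the claim. □

We can now state our two main results. Neither restricts $n$ or $k$. The first is an a posteriori certificate, since its conditions involve only the surrogate and the error bounds.

**Theorem 2.13.** *Let (1) hold with $\epsilon>0$. Let $J^r$ be $L$-bounded and $(\sigma,\tau)$-regular, and assume that*

$$3\epsilon\le\tau,\qquad\delta+\sqrt k\,\epsilon<\sigma,\qquad h\le\min\Big\{\frac\tau2,\ \frac{\epsilon}{4L\sqrt n},\ \frac{\sigma\epsilon}{16L^2n^{3/2}}\Big\}.$$

*Then, for every inner covering $W$, both inclusions in $P_c\subseteq P_2^r\supseteq W$ are equivalences.*

*If $J$ is regular and $L$-bounded, there are $\epsilon_0,c>0$ such that these conditions can be met whenever $0<\epsilon\le\epsilon_0$, $h\le c\epsilon$, and $J^r$ is $L$-bounded with gradient errors at most $\epsilon$.*

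*Proof.* By Lemma 2.2(b), $J$ is $(\sigma',\tau-\epsilon)$-regular for some $\sigma'>0$. Since $\tau-\epsilon\ge2\epsilon$, Lemma 2.2(c) gives (6) for $g$ on $(0,4\epsilon^2]$ with $\theta=1/2$. For $u$ and $\xi$ as in (10), it gives

$$\|\xi_{I_{2h}(u)}\|\ge\|\xi_{I_\tau(u)}\|\ge\sigma\epsilon\ge4n^{3/2}Mh.$$

The bound on $h$ also implies $4nMh^2\le\epsilon^2$, so Lemma 2.12 applies. The last assertion follows from (2) and Lemma 2.2(a) and (b). □

The second result needs no regularity assumption. The Pareto critical set may be singular and of any dimension.

**Theorem 2.14.** *Let $J$ be real analytic near $U$, and let $L>0$. There is $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $h\le\epsilon^2$, and let $J^r$ be $L$-bounded with*

$$\|\nabla J_i-\nabla J_i^r\|\le\epsilon^2\quad\text{on }U,\qquad i=1,\dots,k.$$

*Then, for $P_2^r=\{\omega^r\le\epsilon\}$ and every inner covering $W$, both inclusions in $P_c\subseteq P_2^r\supseteq W$ are equivalences.*

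*Proof.* The gradient inequality of Łojasiewicz [13] states that, near each of its zeros, a real analytic function $F$ satisfies $\|\nabla F\|\ge c|F|^\theta$ for some $c>0$ and $\theta\in(0,1)$. We apply it to the restriction of $G$ to the affine hull of each closed face of $U\times\Delta_k$. There are finitely many faces, and each is compact. We thus obtain $c,g_0>0$ and $\theta\in(0,1)$ with

$$\|\Pi_0(z)\nabla G(z)\|\ge c\,G(z)^\theta\qquad\text{for all }z\in U\times\Delta_k\text{ with }G(z)\le g_0. \tag{11}$$

By (5), this gives (6) for $g$ on $(0,4\epsilon^2]$ when $\epsilon$ is small. The inequality $4nMh^2\le\epsilon^2$ also holds for small $\epsilon$. It remains to verify (10). Below, $C$ denotes constants that depend only on $J$, $U$ and $L$.

Let $\epsilon/2\le\omega^r(u)\le3\epsilon$ and $\xi=\nabla_uG^r(z)$, where $z=(u,\alpha)$ and $\alpha\in\Lambda^r(u)$. Move each coordinate of $u$ that is not in $I_{2h}(u)$ to a nearest bound. Call the result $\bar u$, and put $\bar z=(\bar u,\alpha)$. Then

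$$T_0(\bar z)=T_{2h}(z),\qquad\|z-\bar z\|\le2\sqrt n\,\epsilon^2.$$

By (2), with $L$ enlarged if necessary, the Hessian errors are at most $C\epsilon$. Hence

$$\|\Phi^r(z)-\Phi(\bar z)\|\le C\epsilon^2,\qquad\|D\Phi^r(z)-D\Phi(\bar z)\|\le C\epsilon.$$

Since $\nabla G=2D\Phi^\top\Phi$ and $\|\Phi^r(z)\|\le3\epsilon$, it follows that $\|\nabla G^r(z)-\nabla G(\bar z)\|\le C\epsilon^2$. For small $\epsilon$, we also have $\epsilon^2/16\le G(\bar z)\le g_0$. Now (5) and (11) give

$$\|\xi_{I_{2h}(u)}\|\ge c\,(\epsilon^2/16)^\theta-C\epsilon^2.$$

As $\theta<1$, the right-hand side exceeds $4n^{3/2}M\epsilon^2\ge4n^{3/2}Mh$ for small $\epsilon$. Lemma 2.12 completes the proof. □

The scaling $\epsilon^2$ in Theorem 2.14 is the same for all analytic problems. The singularities of $P_c$ only affect the threshold $\epsilon_0$.

## 3 Application to an elliptic PDE and the RB method

In this section, we verify the assumptions for the problem class of [4]. Let $\Omega$ be a bounded domain, $V=H^1(\Omega)$ and $F\in V'$. Let

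$$a(u;\cdot,\cdot)=a_0+\sum_{j=1}^nu_ja_j$$

be built from bounded bilinear forms on $V$, and assume that it is coercive uniformly for $u\in U$. The vector $u$ contains the free diffusion, advection and reaction parameters, while fixed ones are absorbed into $a_0$. The state $\mathcal S(u)\in V$ solves

$$a(u;\mathcal S(u),\varphi)=F(\varphi)\qquad\text{for all }\varphi\in V.$$

For desired states $y_d^1,\dots,y_d^{k-1}\in L^2(\Omega)$, the objectives are

$$J_i(u)=\tfrac12\|\mathcal S(u)-y_d^i\|_{L^2(\Omega)}^2\quad(i<k),\qquad J_k(u)=\tfrac12\|u\|^2. \tag{12}$$

The surrogate $J^r$ is obtained by replacing $\mathcal S(u)$ with the Galerkin solution $\mathcal S^r(u)$ in a finite-dimensional space $V^r\subset V$.

**Theorem 3.1.** *Consider a problem of the form (12).*

(a) *There is $\epsilon_0>0$ such that every inner covering of $P_2^r=\{\omega^r\le\epsilon\}$ is homotopy equivalent to $P_c$ whenever $0<\epsilon\le\epsilon_0$, $h\le\epsilon^2$, and $V^r$ has gradient errors at most $\epsilon^2$ on $U$.*

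(b) *If $J$ is regular, there are $\epsilon_0,c>0$ such that the same conclusion holds for $0<\epsilon\le\epsilon_0$, $h\le c\epsilon$ and gradient errors at most $\epsilon$.*

(c) *Assume that $0\notin U$ and that $\mathcal S'(u)$ is injective for all $u\in U$. Then there is a finite-dimensional space $H_0\subset L^2(\Omega)$ such that the problem with desired states $y_d^i+w$ is regular for almost every $w\in H_0$.*

*Proof.* The operator associated with $a(u;\cdot,\cdot)$ is affine in $u$ and invertible near $U$. Hence $\mathcal S$ and $J$ are real analytic there. For a multi-index $\mu\ne0$, differentiation of the Galerkin equation gives

$$a(u;\partial^\mu\mathcal S^r(u),\varphi)=-\sum_{j:\,\mu_j>0}\mu_j\,a_j(\partial^{\mu-e_j}\mathcal S^r(u),\varphi)\qquad\text{for all }\varphi\in V^r.$$

By coercivity and induction, the derivatives of $\mathcal S^r$ up to order three are bounded independently of $V^r$. Thus $J$ and all $J^r$ are $L$-bounded with a common $L$. Parts (a) and (b) follow from Theorems 2.14 and 2.13.

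For (c), regard $\mathcal S'(u)$ as a map into $L^2(\Omega)$. Its adjoint is onto. By continuity and compactness of $U$, one finite-dimensional space $H_0$ satisfies $\mathcal S'(u)^*H_0=\mathbb R^n$ for all $u\in U$. The shift by $w$ replaces $\Phi$ with

$$\Phi(u,\alpha)-(1-\alpha_k)\mathcal S'(u)^*w.$$

At a zero of this map we have $\alpha_k<1$, because $\nabla J_k(u)=u\ne0$. Its derivative with respect to $w\in H_0$ is therefore onto. The parametric transversality theorem, applied on each open face of $U\times\Delta_k$, proves the claim. □

**Remark 3.2.** Spaces $V^r$ with arbitrarily small gradient errors exist by Céa's lemma, since the states and adjoint states form compact subsets of $V$. No separate estimator for the Hessians is needed in Theorem 2.13, because (2) supplies $\delta$. The gradient bounds must hold on all of $U$, and not just on a training set. ■

## 4 Conclusion and outlook

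In this article, we have determined for which numbers $n,k\ge2$ of variables and objectives the usual box covering generically has the homotopy type of the Pareto critical set, namely for $n\ge2k-3$. Inner coverings of the superset $P_2^r$ work in all dimensions for regular or analytic problems, under the accuracy conditions of Theorems 2.13 and 2.14. The underlying result on box coverings, Theorem 2.7, applies to any compact set of positive reach, including smooth compact invariant manifolds of dynamical systems.

Several questions remain open:

- Our theorems concern complete collections of boxes. A continuation method still needs a globalization step to find all of them.
- The threshold $\epsilon_0$ in Theorem 2.14 is not explicit. A certificate for degenerate problems would require quantitative information on (11).
- The counterexamples in Theorem 2.9(b) are general smooth problems. We have not constructed them within the class (12).
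- We have not carried out numerical experiments, and the constants in Theorem 2.13 are not optimized.

## Appendix A: Proof of Theorem 2.9(b)

We construct Pareto critical sets in which two sheets separate at a small angle. At every small box size, their coverings touch again at a single grid vertex, and this creates a loop. We may assume that $0$ is an interior point of $U$.

Put

$$q=\min\{k,n+1\},\qquad\kappa=\frac1{20n},\qquad\ell=\Big(1-\frac1{4n}\Big)\mathbf 1.$$

Choose a unit vector $x_0$ with rationally independent entries that is so nearly orthogonal to $\ell$ that some $d\perp x_0$ satisfies $\|d-\ell\|\le\kappa$.

The assumption $2\le n\le2k-4$ gives $q-2\ge n-q+2\ge1$. Hence there is an orthogonal splitting $\mathbb R^n=E\oplus Y$ with $\dim E=q-2$, $x_0\in E$ and $d\in Y$, and there is a surjective linear map $Q:E\to Y$ with $Qx_0=d$. We write points as $x+y$ with $x\in E$ and $y\in Y$.

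By Kronecker's theorem and compactness of the torus, there is $T>0$ such that every translate of the segment $[0,T]x_0$ passes within distance $\kappa$ of $\mathbb Z^n$. Fix $\nu>0$ with $\nu(T\|d\|+2\sqrt n\,\|Q\|)\le\kappa$, and let $R=1/\nu+T+2\sqrt n+1$. Define the cones

$$C=\{x+y:\ sy=\nu Qx\text{ for some }s\in[-1,1]\},\qquad C^+=C\cup\{x+y:\ d^\top Qx\le0\}.$$

**Lemma A.1.** *Let $D_R$ be the closed ball of radius $R$ about $0$. Let $\Theta:D_R\to\mathbb R^n$ be continuous with $\|\Theta(u)-\Theta(0)-u\|\le\kappa$. Let $X\supseteq\Theta(C\cap D_R)$, and assume that every point of $X$ within distance $R-1$ of $\Theta(0)$ lies in $\Theta(C^+\cap D_R)$.*

*Then there is $v\in\mathbb Z^n\setminus X$, with $v+[-1,1]^n$ within distance $R-1$ of $\Theta(0)$, such that the only unit boxes containing $v$ and meeting $X$ are $v+[0,1]^n$ and $v-[0,1]^n$. These two boxes are joined by a path in $X$.*

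*Proof.* Choose $t\in[1/\nu,1/\nu+T]$ and $v\in\mathbb Z^n$ with $\|\Theta(0)+tx_0-v\|\le\kappa$. Then $v+[-1,1]^n$ lies within distance $R-1$ of $\Theta(0)$. By the choice of $\nu$,

$$\|\nu Qx-d\|\le\kappa\qquad\text{for all }x\in E\text{ with }\|x-tx_0\|\le2\sqrt n. \tag{13}$$

The points $tx_0\pm\nu td$ belong to $C\cap D_R$. Their images are within distance $4\kappa<1/(4n)$ of $v\pm\ell$, so they lie in the interiors of the two boxes. The segments from $0$ to these points lie in $C\cap D_R$, and their images form the required path.

Now consider a point of $X\cap(v+[-1,1]^n)$. It has the form $\Theta(x+y)$ with $x+y\in C^+\cap D_R$, and

$$\|\Theta(x+y)-v-(x-tx_0+y)\|\le2\kappa.$$

Thus $\|x-tx_0\|\le2\sqrt n$, and (13) gives $d^\top Qx>0$. Hence $x+y\in C$, which implies

$$|\mathbf 1^\top y|\ge\mathbf 1^\top\nu Qx\ge n-\tfrac14-2\kappa\sqrt n.$$

Since $x-tx_0\perp d$ and $\|d-\ell\|\le\kappa$, we also have $|\mathbf 1^\top(x-tx_0)|\le3\kappa\sqrt n$. Altogether,

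$$|\mathbf 1^\top(\Theta(x+y)-v)|\ge n-\tfrac14-7\kappa\sqrt n>n-1.$$

All other boxes containing $v$ lie in $\{u:|\mathbf 1^\top(u-v)|\le n-1\}$, so they miss $X$. In particular, $v\notin X$. □

We can now construct the problems.

*Proof of Theorem 2.9(b). Step 1: A model problem.* Let $b_3,\dots,b_q$ be a basis of $E$, and let $b=\sum_lb_l$. Define

$$J^0_{1,2}=b^\top x\pm\tfrac12\|y\|^2-\nu y^\top Qx,\qquad J^0_l=-b_l^\top x\quad(3\le l\le q),\qquad J^0_i=b^\top x-d^\top y\quad(q<i\le k).$$

From now on, $l$ ranges over $3,\dots,q$ and $i$ over the remaining indices. Let $N\subset\operatorname{int}U$ be a small closed ball about $0$, and let $J$ be $C^2$-close to $J^0$. On $N$, the gradients $\nabla J_l$ form a basis of a complement of $Y$. We can therefore write

$$\nabla J_i=\Psi_i-\sum_lc_{il}\nabla J_l,\qquad\Psi_i(u)\in Y.$$

For $J^0$, we have $c_{il}(0)=1$, $\Psi^0_{1,2}=\pm y-\nu Qx$ and $\Psi_i^0=-d$ for $i>q$. For $J$, we may thus assume that $c_{il}>0$ on $N$ and that $\Psi_i$ is $C^1$-close to $\Psi_i^0$.

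The equation $\Phi(u,\alpha)=0$ is equivalent to $\sum_i\alpha_i\Psi_i=0$ and $\alpha_l=\sum_i\alpha_ic_{il}$. Hence $u\in N$ is Pareto critical if and only if $0\in\operatorname{conv}\{\Psi_i(u)\}$.

*Step 2: Straightening.* The linear map $\Psi^0=(\Psi_1^0,\Psi_2^0):\mathbb R^n\to Y\times Y$ is onto. Let $Z$ be a linear right inverse, write $\Psi=(\Psi_1,\Psi_2)$, and set

$$\Gamma=\mathrm{id}+Z(\Psi-\Psi^0).$$

Then $\Psi^0\circ\Gamma=\Psi$. The condition $0\in[\Psi_1^0,\Psi_2^0]$ describes $C$. So for $k=q$, we have $P_c\cap N=\Gamma^{-1}(C)$.

For $k>n$, the space $Y$ is a line, which we orient by $d$. The condition $\max(\Psi_1^0,\Psi_2^0)\ge0$ then describes $C^+$. For $k>q$, the additional $\Psi_i$ are negative, so $P_c\cap N=\Gamma^{-1}(C^+)$. In all cases, $X=P_c$ satisfies

$$\Gamma^{-1}(C)\subseteq X\cap N\subseteq\Gamma^{-1}(C^+). \tag{14}$$

*Step 3: Positive tolerances.* Let $k>n$, $J^r=J$ and $X=P_2^r$. For $u\in N$, decompose vectors as $w=w_Y+\sum_lw_l\nabla J_l(u)$ with $w_Y\in Y\cong\mathbb R$. Put $m_i=1+\sum_lc_{il}$.

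The equation $w=\Phi(u,\alpha)$ means that $w_Y=\sum_i\alpha_i\Psi_i$ and $\alpha_l=w_l+\sum_i\alpha_ic_{il}$. The normalization of $\alpha$ then reads $\sum_i\alpha_im_i=1-\sum_lw_l$. For small $w$, the conditions $\alpha_l\ge0$ hold automatically. Thus a small $w$ lies in the convex hull of the gradients if and only if

$$\frac{w_Y}{1-\sum_lw_l}\in\operatorname{conv}\{\Psi_i/m_i\}.$$

As $w$ ranges over the ball of radius $\epsilon$, the left-hand side ranges over an interval $[-e_-(u),e_+(u)]$. Write $w_Y=p_1^\top w$ and $\sum_lw_l=p_2^\top w$, where $p_1\ne0$ and $p_2$ are $C^1$ functions of $u$. Then $e_-=\epsilon\|p_1-e_-p_2\|$. By the implicit function theorem, $e_-\to0$ in $C^1(N)$ as $\epsilon\to0$.

Put $\hat\Psi_i=\Psi_i+m_ie_-$ for $i=1,2$. If $\hat\Psi_1\hat\Psi_2\le0$, then $-e_-$ lies in the convex hull above, so $u\in X$. Conversely, for small $\epsilon$, $u\in X$ implies $\max(\hat\Psi_1,\hat\Psi_2)\ge0$. Hence (14) also holds for $X=P_2^r$ if $\Gamma$ is defined with $\hat\Psi$ in place of $\Psi$.

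*Step 4: The additional loop.* Choose the neighborhood of $J^0$, and then the bound on $\epsilon$, so small that $\Gamma-\mathrm{id}$ has Lipschitz constant at most $\kappa/(2R)$ and $\Gamma$ has an inverse $\Theta$ on a fixed ball about $0$, with $\Theta(0)\in\frac12N$. Then $\Theta-\mathrm{id}$ has Lipschitz constant at most $\kappa/R$. By Lemma 2.2, this neighborhood contains a nonempty open set of regular problems. We take $J$ from that set.

For all small $h$, (14) allows us to apply Lemma A.1 to $u\mapsto\Theta(hu)/h$ and $X/h$, after a translation that turns the grid into $\mathbb Z^n$. We obtain a grid vertex $v\notin X$ at which the outer covering $K$ of $X$ consists of two opposite boxes, and these are joined by a path in $X$.

Let $\hat K$ be the complex obtained from $K$ by giving each of the two boxes its own copy of $v$. The two copies lie in the same component of $\hat K$. Identifying them again therefore adds one independent loop:

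$$b_1(K)=b_1(\hat K)+1.$$

By Lemmas 2.2 and 2.4, $P_c$ is a retract of $\{\omega\le\tau\}$ for some $\tau>0$. This set contains $K$ when $\epsilon$ and $h$ are small. Since $v\notin P_c$, we can regard $P_c$ as a subset of $\hat K$, and the composition $\hat K\to K\to P_c$ is a retraction. Consequently,

$$b_1(K)=b_1(\hat K)+1\ge b_1(P_c)+1.\qquad\square$$
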